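# From Conic Reformulations Back to Standardized Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiesemann, Kuhn and Sim introduced a standard form for ambiguity sets and showed that it leads to compact conic programs. We prove a converse. Consider an arbitrary set of distributions on a box whose worst-case expectation constraints have conic reformulations that are valid for all maxima of $L$ affine functions. Suppose that their size grows no faster than $L^{2-\delta}$ for some $\delta>0$. Then for all $n$ and $\epsilon$, some set in the standard form, of polynomial size and with the same type of cones, reproduces the worst-case expectation of every normalized $n$-piece function to within $\epsilon$. We extend the standard form to a strict hierarchy whose $k$-th level captures, in the same sense, all linear and conic-quadratic reformulations of size $L^{k+1-\delta}$. These exponents are sharp. The hierarchy characterizes the families of ambiguity sets that have linear or conic-quadratic $\epsilon$-approximations of size polynomial in the input and in $1/\epsilon$. A strengthened hierarchy does the same for semidefinite programs. Symmetry first appears on level two, and independence from a uniform $K$-valued variable on level $K$. Unimodality has no polynomial-size linear or conic-quadratic approximation. No complexity assumptions are used.

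**Keywords.** Distributionally robust optimization, ambiguity sets, conic optimization, extended formulations.

## 1 Introduction

Distributionally robust optimization protects a decision against every distribution in an *ambiguity set* $\mathcal P$. Its basic building block is the constraint

$$\sup_{\mathbb P\in\mathcal P}\ \mathbb E_{\mathbb P}\Big[\max_{l=1,\dots,L}\ell_l(\tilde z)\Big]\le w, \tag{1}$$

where the *pieces* $\ell_l$ are affine functions whose coefficients depend affinely on the decisions. An ambiguity set is practically useful if (1) can be passed to a conic solver as a small linear, conic-quadratic or semidefinite program.

Wiesemann, Kuhn and Sim [19] sought a canonical form for such sets. Their *standardized ambiguity sets* append an auxiliary random vector to $\tilde z$, and constrain the joint vector through conic representable confidence sets and linear conditions on its mean. Under a nesting condition, (1) then has a reformulation whose size is linear in $L$. They demonstrate the reach of this form through examples, and they name symmetry, independence and unimodality as features that it leaves out.

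Examples cannot establish that a form is canonical. A tractable ambiguity set might have no useful description through moments, and the variables in its reformulation might have no probabilistic meaning. We therefore ask the converse question: *does tractability force an ambiguity set to be standardized?*

We study distributions on a box and reformulations that treat all coefficients of the pieces as variables. Ambiguity sets are compared through their worst-case expectations of normalized functions with $n$ pieces, up to an additive error $\epsilon$. Sizes may depend polynomially on $n$ and $1/\epsilon$. In this setting, our contributions are as follows.

1. We prove that the standard form of [19] is universal below quadratic size. An ambiguity set with linear, conic-quadratic or semidefinite reformulations of size $L^{2-\delta}$ can be replaced by a polynomial-size standardized set with one confidence set and the same type of cones.

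2. We introduce standardized sets of *order* $k$, where order one is the form of [19]. A family of ambiguity sets has polynomial-size linear or conic-quadratic reformulations if and only if it has polynomial-size descriptions of that type and of some fixed order. An additional matrix inequality gives the corresponding characterization for semidefinite reformulations.

3. We show that every order is strictly more expressive than the previous one, and we classify basic instances of the three features omitted in [19]. As a by-product, linear and conic-quadratic robust counterparts of a sum of $K$ maxima over a box cannot improve on the exponent $K$ of complete enumeration.

Earlier unifying work gives sufficient conditions for tractability. The form of [19] builds on moment sets such as those of Delage and Ye [5]. It has been extended by Chen, Sim and Xu [4], Chen, Sim and Xiong [3], Zhen *et al.* [21] and Bertsimas *et al.* [1]; see [8] for a survey. Popescu [14] and Hanasusanto *et al.* [7] treat structural properties through mixture representations. Levin and Chandrasekaran [11] study conic descriptions that can be instantiated in every dimension. We are not aware of a previous converse that applies to arbitrary ambiguity sets.

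Our methods come from the theory of extended formulations initiated by Yannakakis [20]. The closest results concern constraint satisfaction problems. For these, Chan *et al.* [2] simulate polynomial-size linear programs by the Sherali–Adams hierarchy [16], and Lee *et al.* [10] simulate semidefinite programs by the Lasserre hierarchy [9]. We borrow the consistency conditions of these hierarchies. From [2] we take the strategy of planting a small instance where the slack functions depend on few coordinates, and our proof of Theorem 3 adapts [10]. In our setting no relaxation is given in advance, so the ambiguity set has to be extracted from the reformulation. Identifying the form of [19] also requires the exact exponent, including for semidefinite blocks, whereas the simulations in [2, 10] lose a constant factor in the exponent.

Section 2 defines reformulations and the hierarchy. Section 3 states the universality results, and Section 4 separates the orders. All proofs are in the appendix.

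**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathcal Z=[-1,1]^P$. An affine function $\ell$ is identified with its coefficient vector, so that $\ell(z)=\ell^\top(1,z)$. It is *normalized* if $\|\ell\|_1\le1$, that is, if $|\ell|\le1$ on $\mathcal Z$. The set of normalized functions is $\Lambda$. We use $\preceq$ for the semidefinite order and $\langle\cdot,\cdot\rangle$ for the trace product.

## 2 Reformulations and Standardized Ambiguity Sets

An ambiguity set is any nonempty set $\mathcal P$ of distributions on $\mathcal Z$. For a list $f=(\ell_1,\dots,\ell_L)$ we put $f(z)=\max_l\ell_l(z)$, and we denote the left-hand side of (1) by $W_{\mathcal P}(f)$. Two ambiguity sets $\mathcal P$ and $\mathcal S$ are *$(n,\epsilon)$-equivalent* if

$$|W_{\mathcal P}(f)-W_{\mathcal S}(f)|\le\epsilon\qquad\forall f\in\Lambda^n .$$

Shorter lists are covered by repeating pieces. For lists that are not normalized, the error scales with $\max_l\|\ell_l\|_1$.

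### 2.1 Conic Reformulations

We consider cones $\mathcal K$ of block-diagonal positive semidefinite matrices with one or more blocks of orders $d_r$. The *size* of $\mathcal K$ is $\sum_r d_r^2$. Its *type* is linear if all $d_r=1$, conic-quadratic if all $d_r\le2$, and semidefinite in general. Recall that a second-order cone of dimension $d$ can be represented with $O(d)$ blocks of order at most two.

**Definition 1.** An *$\epsilon$-reformulation* of $\mathcal P$ for $L$ pieces consists of a cone $\mathcal K$ and an affine space $\mathcal V$ of triples $(f,w,Y)$, where $f$ is a list of $L$ pieces. It *accepts* $(f,w)$ if $(f,w,Y)\in\mathcal V$ for some $Y\in\mathcal K$. We require:

**(R1)** Every accepted pair satisfies $W_{\mathcal P}(f)\le w$.

**(R2)** Every pair with $f\in\Lambda^L$ and $W_{\mathcal P}(f)+\epsilon\le w$ is accepted.

Its size and type are those of $\mathcal K$.

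Exact reformulations qualify for every $\epsilon$, and free auxiliary variables can be projected out of $\mathcal V$. We allow arbitrary real coefficients. We assume no symmetry among the pieces and no relation between the reformulations for different $L$.

### 2.2 Standardized Ambiguity Sets of Higher Order

Consider vectors $\xi=(p,z_1,\dots,z_m,u)$ that comprise a mass $p$, scenarios $z_j\in\mathbb R^P$ and an auxiliary vector $u$. For a linear subspace $\Xi$ and a linear map $\Phi$, let

$$\widehat{\mathcal C}=\{\xi\in\Xi:\ p\ge0,\ \Phi(\xi)\in\mathcal K\},\qquad \mathcal C=\{\xi\in\widehat{\mathcal C}:\ p=1\}.$$

We assume that $\mathcal C$ is compact, that its scenarios lie in $\mathcal Z$, and that it meets a given affine space $\mathcal M$ of admissible means. Then $\widehat{\mathcal C}$ is the cone generated by $\mathcal C$. We abbreviate $\ell[\xi]_j=\ell^\top(p,z_j)$.

A *$k$-consistent family* over a finite signal set $\Omega$ consists of vectors $\xi_{J,t}\in\widehat{\mathcal C}$, indexed by $J\subseteq[m]$ with $|J|\le k$ and by $t\in\Omega^J$, such that

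$$\xi_\emptyset\in\mathcal C\cap\mathcal M,\qquad \xi_{J,t}=\sum_{\omega\in\Omega}\xi_{J\cup\{j\},(t,\omega)}\quad\text{for }|J|<k,\ j\notin J. \tag{2}$$

The family *generates* the distribution that places mass $p(\xi_{j,\omega})/m$ at $z_j(\xi_{j,\omega})/p(\xi_{j,\omega})$, for all $j\in[m]$ and $\omega\in\Omega$ with $p(\xi_{j,\omega})>0$.

For even $k$, the family is *strongly* $k$-consistent if the following block matrix is also positive semidefinite. Its rows and columns are indexed by the pairs $(J,t)$ with $|J|\le k/2$. The block for $(J,t)$ and $(J',t')$ is $\Phi(\xi_{J\cup J',t\cup t'})$ if $t$ and $t'$ agree on $J\cap J'$, and zero otherwise.

**Definition 2.** The *(strong) standardized ambiguity set of order $k$* associated with these data consists of all distributions generated by (strongly) $k$-consistent families. Its *size* is the number of coordinates of $\xi$ plus the size of $\mathcal K$.

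To interpret (2), imagine a random point $\tilde\xi\in\mathcal C$ and $m$ observers, each of whom receives a signal. The vector $\xi_{J,t}$ is the expectation of $\tilde\xi$ restricted to the event that the observers in $J$ receive $t$. A randomly chosen observer $j$ reports her conditional mean of $\tilde z_j$. Order $k$ requires this picture to be consistent only within groups of $k$ observers.

**Observation 1 (Order One).** *The sets of order one have the same worst-case expectations as the standardized sets of [19] with a single bounded confidence set and $\tilde z\in\mathcal Z$. The translation preserves the cone type and changes the size polynomially.*

**Theorem 1 (Reformulation).** *Let $\mathcal S$ be a (strong) standardized set of order $k$ and size $\sigma$. For every list $f$ of $L$ pieces, $W_{\mathcal S}(f)$ is the maximum of*

$$\operatorname{val}_f(\xi)=\frac1m\sum_{j=1}^m\sum_{l=1}^L\ell_l[\xi_{j,l}]_j \tag{3}$$

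*over the (strongly) $k$-consistent families with $\Omega=[L]$. The dual of this program is an $\epsilon$-reformulation for every $\epsilon>0$. It has size $O((1+mL)^k\sigma)$ and the type of $\mathcal K$, or semidefinite type in the strong case.*

## 3 Universality of the Standard Form

Our main result turns an arbitrary reformulation for many pieces into a standardized set that is accurate for fewer pieces.

**Theorem 2 (Universality).** *For every $k\ge1$ there is a constant $c_k$ with the following property. Let $n\ge1$ and $\epsilon\in(0,1]$, and let $\mathcal P$ have an $\epsilon$-reformulation for $L$ pieces with block orders $d_r$ and size $S$. If*

$$L\ \ge\ c_k\,(n/\epsilon)^{4k+3}\,\Big(\sum_r d_r^{\,k+1}\Big)^{1/(k+1)}\log(2S+3), \tag{4}$$

*then $\mathcal P$ is $(n,2\epsilon)$-equivalent to a standardized set of order $k$. This set has size $O(L^{k+1}S+LP)$, and its blocks have order at most $\max_r d_r$.*

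The auxiliary random vector of this set consists of dual certificates of the given reformulation. The reason for (4) is that a block of order $d$ can respond appreciably to only about $d$ of the $L$ pieces. It can therefore couple only about $d^{k+1}$ of the $(k+1)$-tuples of pieces. When (4) holds, some large group of pieces contains no coupled tuple, and consistency of order $k$ suffices on that group.

For $k=1$, the sum in (4) is the size $S$, so blocks of any order are covered. Larger semidefinite programs may have blocks of order $L$ or more, and they call for the strong form.

**Theorem 3 (Large Semidefinite Blocks).** *For even $k$, the conclusion of Theorem 2 holds with a strong standardized set if (4) is replaced by*

$$L\ \ge\ c_k\,(n/\epsilon)^{6k+4}\,S^{4/(k+2)}\log(2S+3). \tag{5}$$

Now consider a family of ambiguity sets, each with a parameter $s\ge P$, such as its description length. The family has *reformulations with exponent $e$* if its members have $\epsilon$-reformulations of size $\operatorname{poly}(s,1/\epsilon)\,L^e$ for all $L$ and $\epsilon\in(0,1]$. It has *(strong) order $k$* if, for all $n$ and $\epsilon\in(0,1]$, its members are $(n,\epsilon)$-equivalent to (strong) standardized sets of order $k$ and size $\operatorname{poly}(s,n,1/\epsilon)$.

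**Corollary 1 (Canonical Form).** *For every family of ambiguity sets on boxes:*

1. *Reformulations of any type with an exponent $e<2$ imply order one, with cones of the same type.*
2. *Linear or conic-quadratic reformulations with an exponent $e<k+1$ imply order $k$, with cones of the same type.*
3. *Linear (conic-quadratic) reformulations with some finite exponent exist if and only if the family has some finite order with linear (conic-quadratic) cones.*
4. *Semidefinite reformulations with some finite exponent exist if and only if the family has some finite strong order.*

**Remark 1.** These statements concern the existence of small descriptions, and the degrees of the polynomials are not optimized. The standardized set depends on $n$ and $\epsilon$ but not on the pieces. It reproduces the worst-case expectations of $\mathcal P$ and need not contain $\mathcal P$.

## 4 Expressiveness of the Hierarchy

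We now turn to the features omitted in [19], with parameter $s=P$. If $k=m$ and the mean is unrestricted, then the vectors $\xi_{[m],t}$ define a distribution on $\mathcal C$. In this case (3) gives $W_{\mathcal S}(f)=\max_{\mathcal C}\frac1m\sum_jf(z_j)$, which yields the first two examples.

**Example 1 (Symmetry).** Let $\mathcal P_{\rm sym}$ contain all distributions on $\mathcal Z$ that are invariant under $z\mapsto-z$. Its worst-case expectation is $\max_{z\in\mathcal Z}\frac12(f(z)+f(-z))$. It is represented exactly in order two by the scenarios $(z,-z)$.

**Example 2 (Independence).** Fix $K\ge2$. Let $\mathcal D_K$ contain the distributions of $(\tilde y,e_{\tilde\jmath})$, where $\tilde y\in[-1,1]^{P-K}$ is arbitrary and independent of a uniformly chosen unit vector $e_{\tilde\jmath}\in\mathbb R^K$. Then

$$W_{\mathcal D_K}(f)=\max_{y\in[-1,1]^{P-K}}\ \frac1K\sum_{j=1}^K\max_l\ \ell_l(y,e_j). \tag{6}$$

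This set is represented exactly in order $K$ by the scenarios $(y,e_1),\dots,(y,e_K)$.

**Example 3 (Unimodality).** Let $\mathcal P_{\rm uni}$ contain the distributions of $\tilde u\tilde\zeta$, where $\tilde\zeta\in\mathcal Z$ is arbitrary and $\tilde u$ is independent of $\tilde\zeta$ and uniform on $[0,1]$. These are the $1$-unimodal distributions on $\mathcal Z$ with mode zero.

**Theorem 4 (Strictness).** *For every $k\ge1$ there is $c>0$ such that the following holds for all large $P$. Every standardized set of order $k$ that is $(P^{k+1},c/\log P)$-equivalent to $\mathcal D_{k+1}$ has size at least $P^{c\log P}$, whatever the type of its cone. For $k=1$, the same holds for $\mathcal P_{\rm sym}$.*

Hence the exponents in the first two statements of Corollary 1 are sharp. By universality, Theorem 4 also restricts reformulations that make no reference to the hierarchy.

**Corollary 2 (Optimal Exponents).**

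1. *$\mathcal P_{\rm sym}$ has linear reformulations with exponent $2$, and no semidefinite reformulations with a smaller exponent.*
2. *$\mathcal D_K$ has linear reformulations with exponent $K$, and no linear or conic-quadratic reformulations with a smaller exponent.*
3. *$\mathcal P_{\rm uni}$ has no linear or conic-quadratic reformulations with any finite exponent.*

By (6), the second statement also applies to the classical robust counterpart of a sum of $K$ maxima over a box. Enumerating all $L^K$ combinations of pieces, as discussed by Gorissen and den Hertog [6], therefore attains the best exponent among linear and conic-quadratic reformulations.

## Appendix A: Proofs

**Proof of Theorem 1.** A family with $\Omega=[L]$ generates a distribution under which the expectation of $f$ is at least (3). Conversely, take any family. Relabel each signal of observer $j$ by a piece that is maximal at the corresponding atom, and add up the vectors that receive the same labels. This *merging* preserves (2). It also preserves strong consistency, since it replaces the block matrix $X$ by a matrix of the form $T^\top XT$. After merging, (3) equals the expectation of $f$ under the original distribution. This proves the first claim.

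All vectors of a family have mass at most one, so the feasible set is nonempty and compact. Hence there is no duality gap. Indeed, relaxing each conic constraint by $\delta I$ gives strictly feasible programs with compact feasible sets, whose values converge to the original value as $\delta\downarrow0$.

In the ordinary case, it follows that for every $w>W_{\mathcal S}(f)$ there are functionals $G_{J,t}(\xi)=\gamma_{J,t}\,p+\langle H_{J,t},\Phi(\xi)\rangle$ with $\gamma_{J,t}\ge0$ and $H_{J,t}\in\mathcal K$ such that

$$w-\operatorname{val}_f(\xi)=\sum_{J,t}G_{J,t}(\xi_{J,t}) \tag{7}$$

on the affine space defined by the equality constraints. Conversely, (7) implies $W_{\mathcal S}(f)\le w$. Identity (7) is an affine condition on $f$, $w$ and the multipliers, and there are at most $(1+mL)^k$ pairs $(J,t)$. In the strong case, each block of order $d_r$ contributes one more multiplier, of order at most $(1+mL)^{k/2}d_r$. $\square$

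**Proof of Observation 1.** For a set of order one, consider the distributions of $(\tilde z,\tilde\xi^1,\dots,\tilde\xi^m)$ supported on the compact set

$$\xi^j\in\widehat{\mathcal C}\ \ \forall j,\qquad\sum_jp(\xi^j)=1,\qquad z=\sum_jz_j(\xi^j)$$

for which $m\mathbb E\tilde\xi^1=\dots=m\mathbb E\tilde\xi^m\in\mathcal M$. This set has the form of [19], with one confidence set.

Every generated distribution is one of its marginals: with probability $p(\xi_{j,\omega})/m$, let $\tilde\xi^j=\xi_{j,\omega}/p(\xi_{j,\omega})$ and set the other copies to zero. Conversely, take one of its distributions and partition the sample space into events $E_l$ on which $\ell_l$ is maximal. Then $\xi_{j,l}=m\mathbb E[\tilde\xi^j\mathbf 1_{E_l}]$ defines a $1$-consistent family for which (3) equals $\mathbb Ef(\tilde z)$. The case $m=1$ gives the reverse translation. $\square$

The proofs of Theorems 2 and 3 require four lemmas. For a function $g$ of independent random variables $x_i$, we write

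$$g_J=\mathbb E[g\mid x_J],\qquad \hat g_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}g_{J'} .$$

Then $g_J=\sum_{J'\subseteq J}\hat g_{J'}$, the components $\hat g_J$ are orthogonal, and $\hat g_J=0$ if $g$ does not depend on some variable in $J$; see [13, Section 8.3].

**Lemma 1.** *Finitely many matrices $Y_i$ in a cone $\mathcal K$ of size $S$, with average $\bar Y$, have a convex combination $Y^*$ such that $\bar Y\preceq2Y^*$ and $Y_i\preceq2(S+1)Y^*$ for all $i$.*

**Proof.** Let $Y^c$ be the centroid of their convex hull, which has dimension at most $S$. By Minkowski's centroid inequality [15], the hull contains $Y^c+(Y^c-Y_i)/S$. Thus $Y_i\preceq(S+1)Y^c$, and we take $Y^*=(\bar Y+Y^c)/2$. $\square$

**Lemma 2.** *Let $t$ be uniform on $[n]^m$. For a $k$-consistent family over $[n]$, put $\rho_J(t)=n^{|J|}\xi_{J,t_J}$, form the alternating sums $\hat\rho_J$, and let $\rho=\sum_{|J|\le k}\hat\rho_J$. Then $\rho(t)\in\Xi$, and $\mathbb E[\rho\mid t_J]=\rho_J$ whenever $|J|\le k$.*

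**Proof.** The vector $\rho(t)$ is a linear combination of vectors in $\Xi$. By (2), $\mathbb E[\rho_{J'}\mid t_J]=\rho_{J\cap J'}$. Thus $\mathbb E[\hat\rho_{J'}\mid t_J]$ equals $\hat\rho_{J'}$ if $J'\subseteq J$ and vanishes otherwise. Summing over $J'$ gives the claim. $\square$

**Lemma 3.** *Let $x$ be uniform on $[n]^L$. Let $Y(x)$ and $Y^*$ be positive semidefinite matrices of order $d$ with $\mathbb EY\preceq2Y^*$ and $Y(x)\preceq(\nu-1)Y^*$, where $\nu>1$. For every $\eta>0$ there is $N\subseteq[L]$ with $|N|\le18k\,n^{2k}\eta^{-2}d\log\nu$ such that*

$$-\eta Y^*\preceq Y_J-Y_{J\cap N}\preceq\eta Y^*\qquad\text{for all }x\text{ and all }|J|\le k. \tag{8}$$

**Proof.** Restrict to the range of $Y^*$ and apply a congruence so that $Y^*=I$. Put $X=Y+I$. Then $I\preceq X\preceq\nu I$ and $\mathbb EX\preceq3I$. In particular, $X_J\preceq3n^kI$ for $|J|\le k$.

The relative entropy $D(A\|B)=\operatorname{tr}(A\log A-A\log B-A+B)$ is jointly convex on pairs of positive definite matrices [12]. If $A,B\preceq\beta I$ have eigenpairs $(\lambda_i,a_i)$ and $(\mu_j,b_j)$, then

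$$D(A\|B)=\sum_{i,j}(a_i^\top b_j)^2\Big(\lambda_i\log\frac{\lambda_i}{\mu_j}-\lambda_i+\mu_j\Big)\ge\sum_{i,j}(a_i^\top b_j)^2\frac{(\lambda_i-\mu_j)^2}{2\beta}=\frac{\|A-B\|_F^2}{2\beta}.$$

The potential $\Psi(N)=\mathbb E\operatorname{tr}(X_N\log X_N)$ lies in $[0,3d\log\nu]$. Suppose that (8) fails for $J$ at some value of $x_J$. This value has probability at least $n^{-k}$, and therefore

$$\Psi(N\cup J)-\Psi(N)=\mathbb E\,D(X_{N\cup J}\|X_N)\ge\mathbb E\,D(X_J\|X_{J\cap N})\ge\frac{\eta^2}{6n^{2k}}.$$

The identity holds because $\mathbb E[X_{N\cup J}\mid x_N]=X_N$. The first inequality is Jensen's inequality conditional on $x_J$, where independence gives $\mathbb E[X_N\mid x_J]=X_{J\cap N}$. Starting from $N=\emptyset$, we can thus add violating sets at most $18n^{2k}\eta^{-2}d\log\nu$ times. $\square$

We now construct the standardized set for Theorems 2 and 3. We first modify the reformulation without changing the accepted pairs. We restrict every block to the range of a feasible $Y$ of maximum rank, and we add a block of order one that is fixed to the value $1$. The effect on (4) and (5) is absorbed by $c_k$. Now $\mathcal V$ contains a point with $Y\succ0$. By conic duality, every affine function of $(f,w)$ that is nonnegative on the accepted pairs equals $\langle B,Y\rangle$ on $\mathcal V$ for some $B\in\mathcal K$.

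Put $m=\lceil n/\epsilon\rceil$, and use Bertrand's postulate to choose a prime $q$ with $L/(2m)<q\le L/m$. For large $c_k$, either of (4) and (5) ensures that this is possible and that $q\ge m$. Label $mq$ of the $L$ positions in a list by the pairs in $[m]\times\mathbb F_q$. Each of the $q^{k+1}$ polynomials $a$ over $\mathbb F_q$ of degree at most $k$ determines a *graph* $\{(j,a(j)):j\in[m]\}$. By interpolation, any $i\le k+1$ distinct positions lie together on at most a fraction $q^{-i}$ of the graphs.

Let $\xi=(p,z_1,\dots,z_m,(B^a)_a)$. Let $\Xi$ be the subspace on which, for every $a$,

$$pw-\frac1m\sum_{j=1}^m\ell_{(j,a(j))}[\xi]_j=\langle B^a,Y\rangle\qquad\forall\,\big((\ell_i)_i,w,Y\big)\in\mathcal V. \tag{9}$$

The conic constraints are $B^a\in\mathcal K$ and $-p\le z_j\le p$ componentwise. The mean is unrestricted. Evaluating (9) at a point with $Y\succ0$ shows that $\mathcal C$ is compact. The size and the block orders are as claimed. We denote by $\mathcal S$ the associated ordinary or strong set.

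**Lemma 4.** *The set $\mathcal C$ is nonempty, and $W_{\mathcal S}(f)\ge W_{\mathcal P}(f)-2\epsilon$ for all $f\in\Lambda^n$.*

**Proof.** Realize $\mathbb P\in\mathcal P$ on an atomless probability space. Order the outcomes by the index of a maximal piece of $f$, and cut the space into $m$ consecutive events of probability $1/m$. On all but at most $n-1$ of these events, a single piece is maximal throughout. Let $z_j$ be the conditional mean of $\tilde z$ on the $j$-th event. Since $|f|\le1$,

$$\frac1m\sum_jf(z_j)\ge\mathbb E_{\mathbb P}f(\tilde z)-\frac{2n}{m}\ge\mathbb E_{\mathbb P}f(\tilde z)-2\epsilon .$$

For every accepted pair $(f',w)$, (R1) gives $\frac1m\sum_j\ell'_{(j,a(j))}(z_j)\le\mathbb E_{\mathbb P}f'(\tilde z)\le w$. Hence there are $B^a\in\mathcal K$ that satisfy (9) with $p=1$. The resulting point of $\mathcal C$ defines a consistent family with a single signal, which is strongly consistent for even $k$. It generates the uniform distribution on $z_1,\dots,z_m$. $\square$

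For the reverse inequalities, fix $f=(\ell_1,\dots,\ell_n)\in\Lambda^n$ and put $w=W_{\mathcal P}(f)+\epsilon\le2$. Fix also a family $\xi$ for $\mathcal S$ over $[n]$, with its extension $\rho$ from Lemma 2. By Theorem 1, it suffices to show that

$$\operatorname{val}_f(\xi)\le w+\epsilon. \tag{10}$$

For $x\in[n]^L$, the list $f_x=(\ell_{x_1},\dots,\ell_{x_L})$ satisfies $W_{\mathcal P}(f_x)\le W_{\mathcal P}(f)$. By (R2), there are points $v(x)=(f_x,w,Y(x))\in\mathcal V$ with $Y(x)\in\mathcal K$. We let $x$ be uniformly distributed.

**Proof of Theorem 2.** By Lemma 1, some convex combination $v^*=(f^*,w,Y^*)$ of the points $v(x)$ satisfies $\mathbb EY\preceq2Y^*$ and $Y(x)\preceq2(S+1)Y^*$. Set

$$\eta=\frac{\epsilon}{3(4m)^k},\qquad\Gamma=18k\,n^{2k}\eta^{-2}\log(2S+3).$$

For each block $r$, Lemma 3 provides a set $N_r$ with $|N_r|\le\Gamma d_r$. Since $m\le2n/\epsilon$, condition (4) with large $c_k$ implies $q^{k+1}>\Gamma^{k+1}\sum_rd_r^{k+1}$. Each $(k+1)$-subset of an $N_r$ lies on at most one graph. Hence some graph $a$ meets every $N_r$ in at most $k$ positions.

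Fix this graph. Write $t_j=x_{(j,a(j))}$, and identify subsets of $[m]$ with positions on the graph. Define

$$v'(t)=\sum_{J\subseteq[m],\,|J|\le k}\hat v_J .$$

This is an affine combination of points of $\mathcal V$, so it lies in $\mathcal V$. Its threshold is $w$. Its piece at position $(j,a(j))$ is $\ell_{t_j}$, because that component of $v$ depends on $t_j$ alone. Denote its matrix component by $Y'(t)$.

Consider block $r$, and let $J_r$ be the intersection of $N_r$ with the graph. The components $\hat Y_J$ with $J\subseteq J_r$ add up to $Y_{J_r}$, which is positive semidefinite and depends on at most $k$ signals. If $J\not\subseteq J_r$, then the alternating sum of $Y_{J'\cap J_r}$ over $J'\subseteq J$ vanishes. By (8), we then have in this block

$$\hat Y_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\big(Y_{J'}-Y_{J'\cap J_r}\big)\succeq-2^k\eta Y^* .$$

There are at most $(2m)^k$ sets $J$, and $(2m)^k2^k\eta=\epsilon/3$. Combining the blocks, we obtain functions $H_J$ with values in $\mathcal K$ such that

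$$Y'(t)+\frac\epsilon3Y^*=\sum_{|J|\le k}H_J(t_J).$$

Apply (9) to $\rho(t)$ and $v'(t)$, and take expectations. By Lemma 2,

$$\mathbb E\langle B^a(\rho(t)),Y'(t)\rangle=w-\operatorname{val}_f(\xi).$$

Applying (9) to $\xi_\emptyset=\mathbb E\rho$ and $v^*$ gives $\langle B^a(\xi_\emptyset),Y^*\rangle\le w+1\le3$. Using Lemma 2 once more, we conclude that

$$w-\operatorname{val}_f(\xi)+\epsilon\ \ge\ \sum_{|J|\le k}\ \sum_{t\in[n]^J}\langle B^a(\xi_{J,t}),H_J(t)\rangle\ \ge\ 0.$$

This is (10), and Lemma 4 completes the proof. $\square$

**Proof of Theorem 3.** Suppose that a strongly consistent family violates (10). For each graph $a$, let $A_a(x)=B^a(\rho(t))$, where $t$ is the restriction of $x$ to the graph, and let $B_a=B^a(\xi_\emptyset)$. By (9) and Lemma 2,

$$\mathbb E\langle A_a,Y\rangle<-\epsilon,\qquad\langle B_a,Y(x)\rangle\le3 .$$

Since $0\preceq B^a(\xi_{J,t})\preceq B_a$, the definition of $\rho$ gives $\pm A_a\preceq(4mn)^kB_a$. Moreover,

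$$\mathbb E\operatorname{tr}(H^\top A_aH)\ge0 \tag{11}$$

whenever $H(x)$ is a sum of matrix functions, each depending on at most $k/2$ positions of graph $a$ and arbitrarily on the positions off it. To see this, fix the positions off the graph and expand $H$ in the indicators of the values of $t_J$, $|J|\le k/2$. By Lemma 2, the expectation becomes a quadratic form in the block matrix that defines strong consistency.

Apply Lemma 1 to the matrices $B_a$ to obtain $B^*$. Restrict to the range of $B^*$, and transform the $A_a$ and $Y$ by mutually inverse congruences so that $B^*=I$. This preserves (11) and the trace products. Let $\beta=2(4mn)^k$, and let $F$ be the average of $A_a/\beta$ over $a$. In the operator norm, we have

$$\|F\|\le1,\qquad\|A_a\|\le\beta(S+1),\qquad\operatorname{tr}Y(x)\le3 .$$

Put $\gamma=\epsilon/(12\beta)$. Since $\mathbb E\langle F,Y\rangle<-12\gamma$, the negative part of the least eigenvalue of $F$ has expectation above $4\gamma$. With probability at least $2\gamma$, this eigenvalue is therefore at most $-2\gamma$. Let $h=\lceil\gamma^{-1}\log(S/\gamma^2)\rceil$ and $H=(I-F)^h$. Summing over the at most $S$ eigenvalues gives

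$$\mathbb E\operatorname{tr}\big((F+\gamma I)H^2\big)\le2S(1+\gamma)^{2h}-2\gamma^2(1+2\gamma)^{2h}\le0,$$

where we used $\log\frac{1+2\gamma}{1+\gamma}\ge\gamma/2$. With $\|H\|_2^2=\mathbb E\operatorname{tr}H^2>0$, this reads

$$\mathbb E\operatorname{tr}(HFH)\le-\gamma\|H\|_2^2. \tag{12}$$

The matrix $H$ is a sum of functions of at most $kh$ positions. Let $H_a$ be the sum of those components $\hat H_T$ for which $T$ meets graph $a$ in more than $k/2$ positions. A given $T$ with $|T|\le kh$ does so for at most a fraction $(kh/q)^{k/2+1}$ of the graphs. By orthogonality and the Cauchy–Schwarz inequality, the average of $\|H_a\|_2$ is at most $(kh/q)^{(k+2)/4}\|H\|_2$.

Applying (11) to $H-H_a$, and using $\|H-H_a\|_2\le\|H\|_2$, we find

$$\mathbb E\operatorname{tr}(HA_aH)\ge-2\beta(S+1)\|H\|_2\|H_a\|_2 .$$

Averaging over $a$ and comparing with (12) yields

$$q\le kh\,\big(2(S+1)/\gamma\big)^{4/(k+2)} .$$

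Up to factors depending on $k$, we have $1/\gamma\lesssim(n/\epsilon)^{2k+1}$ and $h\lesssim\gamma^{-2}\log(2S+3)$. Since $4/(k+2)\le1$ and $L<2mq$, this contradicts (5) for large $c_k$. Hence (10) holds, and Lemma 4 completes the proof. $\square$

**Proof of Corollary 1.** We apply the theorems with accuracy $\epsilon/2$. In the first statement, $\sum_rd_r^2=S$. In the second, $\sum_rd_r^{k+1}\le2^{k-1}S$. In both cases the right-hand side of (4) is at most $\operatorname{poly}(s,n,1/\epsilon)L^{1-\delta}$ for some $\delta>0$. Thus (4) holds for a polynomially bounded $L$. The same is true of (5) if $k$ is even and $k+2>4e$. This proves the first two statements and necessity in the last two.

For sufficiency, take a standardized set that is $(L,\epsilon/3)$-equivalent to $\mathcal P$. Accept $(f,w)$ if $f\in\Lambda^L$ and the reformulation of Theorem 1 accepts $(f,w-\epsilon/3)$. This satisfies (R1) and (R2) and adds $O(LP)$ linear inequalities. $\square$

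**Proof of Theorem 4.** We combine the parity constraints of Tseitin [18] with a random choice of coordinates, as in the pattern matrix method [17].

Let $K=k+1$, and let $N$ be the least odd integer with $N\ge\log_2P$. Assign disjoint groups of $b=\lfloor(P-K)/\binom K2\rfloor$ coordinates of $y$ to the edges of the complete graph on $[K]$. Let $\alpha=(\alpha_e)_e$ select $N$ coordinates from each group. For a sign vector $y$, put $\chi_e=\prod_{i\in\alpha_e}y_i$. Vertex $j$ is *satisfied* if $\prod_{e\ni j}\chi_e$ equals $-1$ for $j=1$, or $+1$ for $j\ne1$. The number of unsatisfied vertices is always odd.

Let $f_\alpha$ consist of the zero piece and the pieces

$$(y,v)\mapsto v_j-\tfrac12\sum_i(1-\pi_iy_i).$$

Here $j\in[K]$, the sum runs over the $kN$ selected coordinates of the edges at $j$, and $\pi$ is a sign pattern on these coordinates that satisfies $j$. For large $P$ there are at most $P^{k+1}$ pieces, each of norm at most $1+kN$. At the scenario $z^j(y)=(y,e_j)$, the function $f_\alpha$ equals one if $j$ is satisfied and zero otherwise. By (6) and convexity, $W_{\mathcal D_K}(f_\alpha)\le k/K$.

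Let $\mathcal S$ have order $k$ and size $\sigma$, and let it be $(P^{k+1},\epsilon)$-equivalent to $\mathcal D_K$ with $\epsilon=c/\log P$. Choose $c$ so small that $\epsilon'=(1+kN)\epsilon\le1/(6K2^K)$.

We first represent each sign vector $y$ by a family. The function

$$(g,\xi)\mapsto\operatorname{val}_g(\xi)-\frac1K\sum_jg_j(z^j(y))$$

is affine in each of the list $g=(g_1,\dots,g_K)\in\Lambda^K$ and the family $\xi$ over $[K]$. For every $g$, its maximum over $\xi$ is at least $-\epsilon$. By the minimax theorem and $\Lambda=-\Lambda$, there is a family $\xi(y)$ for which its absolute value is at most $\epsilon$ for all $g\in\Lambda^K$.

Next, take functionals $G^\alpha_{J,t}$ that satisfy (7) for $f_\alpha$ and $w=k/K+2\epsilon'$. Let $\tau$ assign a piece of $f_\alpha$ to each signal in $[K]$. We merge $\xi(y)$ along $\tau$ and substitute the result into (7). The right-hand side becomes a sum of nonnegative terms $G^\alpha_{J,\tau\circ t}(\xi_{J,t}(y))$ with $t\in[K]^J$. Each $t$ omits a signal, since $|J|<K$. Let $T_j(\alpha,\tau,y)$ collect the terms whose least omitted signal is $j$. Then $T_j\ge0$, the value $T_j$ does not depend on $\tau_j$, and

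$$\Big|\sum_jT_j(\alpha,\tau,y)-\frac1K\Big(k-\sum_j\ell_{\tau_j}(z^j(y))\Big)\Big|\le3\epsilon'. \tag{13}$$

For fixed $\alpha$ and $\tau$, the function $T_j$ of $y$ lies in the span of the coordinates of the vectors $\xi_{J,t}(y)$. This space does not depend on $\alpha$ or $\tau$, and its dimension $R$ is at most $\sigma(1+mK)^k\le(2K)^k\sigma^{k+1}$.

Now let $\alpha$ and $y$ be independent and uniform. Let $E_j$ be the event that $j$ is the only unsatisfied vertex; it has probability $2^{-k}$. For a set $U$ of satisfied vertices, let $\tau^U$ assign to each $i\in U$ its piece that matches $y$, and to all other signals the zero piece. For arbitrary $U\subseteq[K]$, define

$$\theta_j(U)=\mathbb E\big[T_j(\alpha,\tau^{U\setminus\{j\}},y)\mid E_j\big],\qquad\Delta(U)=\sum_j\theta_j(U)-\frac{k-|U|}K .$$

Suppose that $U\ne[K]$. Choose $j'\notin U$, and consider $j\ne j'$ and $e=\{j,j'\}$. We claim that replacing $E_j$ by $E_{j'}$ in $\theta_j(U)$ changes its value by at most $2^K\big(R/\binom bN\big)^{1/2}$.

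Condition on everything except $\alpha_e$ and the coordinates of $y$ in group $e$. If a vertex outside $e$ is unsatisfied, then neither event occurs. Otherwise $\mathbf 1_{E_j}-\mathbf 1_{E_{j'}}=\pm\chi_e$ with a fixed sign, and the pieces in $\tau^{U\setminus\{j\}}$ are fixed. By (13), $0\le T_j\le2$. For every $\alpha_e$, the function $T_j$ of the remaining coordinates lies in one space of dimension at most $R$. Let $\Pi$ be the orthogonal projection onto this space. The $\binom bN$ possible functions $\chi_e$ are orthonormal, so Bessel's inequality gives

$$\big|\mathbb E[T_j\chi_e]\big|\le2\,\mathbb E_{\alpha_e}\|\Pi\chi_e\|_2\le2\Big(R\Big/\binom bN\Big)^{1/2}.$$

Removing the conditioning and dividing by $2^{-k}$ proves the claim.

On $E_{j'}$, we can apply (13) with $\tau=\tau^U$, for which $\sum_j\ell_{\tau_j}(z^j(y))=|U|$. Together with the claim, this shows that

$$|\Delta(U)|\le3\epsilon'+k2^K\Big(R\Big/\binom bN\Big)^{1/2}\qquad\forall\,U\ne[K].$$

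Since $K\ge2$, the function $\Delta$ is a sum of terms that each ignore the membership of some vertex in $U$. Thus $\sum_U(-1)^{|U|}\Delta(U)=0$. On the other hand, $\theta_j\ge0$ implies $\Delta([K])\ge1/K$. Therefore

$$\frac1K\le\frac1{2K}+k4^K\Big(R\Big/\binom bN\Big)^{1/2}.$$

As $\binom bN=P^{\Omega(\log P)}$ and $R\le(2K)^k\sigma^{k+1}$, the size bound follows after decreasing $c$.

For $\mathcal P_{\rm sym}$, take $K=2$, a single group of $b=P$ coordinates, and the scenarios $z^1(y)=-y$ and $z^2(y)=y$. Let $f_\alpha$ consist of the zero piece and the pieces $1-\frac12\sum_{i\in\alpha}(1-\pi_iz_i)$ with $\prod_i\pi_i=1$. Since $N$ is odd, $f_\alpha(z^j(y))$ again indicates whether $j$ is satisfied, and the worst-case expectation is $1/2$. The argument applies unchanged if $\tau^U$ assigns to $i\in U$ the piece that matches $z^i(y)$. $\square$

**Proof of Corollary 2.** The upper bounds follow from Examples 1 and 2 and Theorem 1. The lower bounds in the first two statements follow from Corollary 1 and Theorem 4.

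For the third statement, suppose that $\mathcal P_{\rm uni}$ has linear or conic-quadratic reformulations with exponent $e$. Fix an integer $K>\max\{e,1\}$. Given a normalized list $f$ for $\mathcal D_K$, write $\ell_l(y,e_j)=a_l^\top y+b_{lj}$. Put $u_i=\sqrt{i/K}$, $M=64K/\epsilon$ and $\varphi_j(u)=u+\sum_{1\le i<j}(u-u_i)$. Define

$$F(z_0,z)=\max_{j,l}\ \big\{M\varphi_j(z_0)+2(a_l^\top z+b_{lj}z_0)\big\}.$$

Its $KL$ pieces are affine in $f$ and have norm at most $3KM$.

We have $W_{\mathcal P_{\rm uni}}(F)=\max_\zeta\int_0^1F(u\zeta)\,du$, and by convexity we may assume that $\zeta_0=\pm1$. The integral is at most $2-M/2$ for $\zeta_0=-1$ and at least $M/2-2$ for $\zeta_0=1$. It therefore suffices to consider $\zeta=(1,y)$, for which

$$F(u\zeta)=\max_j\ \{M\varphi_j(u)+2uf(y,e_j)\}.$$

For $u\in[u_{j-1},u_j]$, the $j$-th term is within $4$ of the maximum. It attains the maximum unless $u$ is within $4/M$ of one of $u_1,\dots,u_{K-1}$. Since $\int_{u_{j-1}}^{u_j}2u\,du=1/K$, we obtain

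$$0\le W_{\mathcal P_{\rm uni}}(F)-M\int_0^1\max_j\varphi_j(u)\,du-W_{\mathcal D_K}(f)\le\frac{32K}M=\frac\epsilon2 .$$

Apply the assumed reformulation to $F/(3KM)$ with accuracy $\epsilon/(6KM)$, shift and scale the threshold accordingly, and add the constraint $f\in\Lambda^L$. The result is an $\epsilon$-reformulation of $\mathcal D_K$ with exponent $\max\{e,1\}<K$. This contradicts the second statement. $\square$
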